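# When does the Gauss design reproduce the white Gaussian noise model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression at the Gauss nodes of a measure $\mu$ has been proposed as a discrete substitute for the white noise model. We ask for which $\mu$ the substitute is faithful, in two senses.

Suppose first that the noise of the empirical coefficients is white up to constants, which means that the Gauss weights of each order are uniformly comparable. If the support of $\mu$ has positive capacity, as it does when $\mu$ has a density, we prove that $\mu$ is comparable to the equilibrium measure of one interval or of two intervals of equal length. Both cases occur, and the capacity assumption cannot be dropped. This is a stable form of Posse's theorem.

Next, for $A_\infty$ weights on $[-1,1]$, dimension $d\ge2$ and smoothness $m>d/4$, we find the optimal random normalizing factor for the additivity hypothesis at every level $\alpha_n\le1/2$. The minimax rate is always that of white noise. The optimal factor has the white noise order at all levels if and only if the density of $\mu$ with respect to the arcsine law is square integrable.

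## 1. Introduction

### 1.1. Quadrature approach

Let $\mu$ be a probability measure on $\mathbb R$ with finite moments and infinite support $E$. Let $p_k$ be its orthonormal polynomials, and let $x_{i,M},\lambda_{i,M}$ be the nodes and weights of its $M$-point Gauss rule. Bold multi-indices denote tensor products. With $n=M^d$ and known $\sigma>0$, one observes
$$Y_{\mathbf i}=f(x_{\mathbf i,M})+\sigma\xi_{\mathbf i},\qquad \mathbf i\in\{1,\dots,M\}^d,\tag{1.1}$$
where the $\xi_{\mathbf i}$ are independent standard Gaussian variables.

This design is used in [1] to construct a random normalizing factor (RNF), that is, an observable accuracy of estimation in the sense of Lepski [9] and Hoffmann and Lepski [6]. In white noise of variance $1/n$, with smoothness $m$, a test of additivity at level $\alpha_n$ improves the accuracy $n^{-m/(2m+d)}$ to
$$a_n=\Big(n^{-1}\sqrt{\ln(1/\alpha_n)}\Big)^{2m/(4m+d)}.$$
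The transfer to (1.1) in [1] uses the empirical coefficients $\sum_{\mathbf i}\lambda_{\mathbf i}Y_{\mathbf i}p_{\mathbf k}(x_{\mathbf i})$, $\mathbf k\in\{0,\dots,M-1\}^d$, and the assumption $\lambda_{i,M}\le C/M$ (Condition 2 there).

The covariance of these coefficients is
$$\sigma^2\sum_{\mathbf i}\lambda_{\mathbf i}^2\,p_{\mathbf k}(x_{\mathbf i})p_{\mathbf l}(x_{\mathbf i}).\tag{1.2}$$
Formula (4.5) of [1] has $\lambda_i$ in place of $\lambda_i^2$, which makes the coefficients appear independent. Since the matrix $(\sqrt{\lambda_{\mathbf i}}\,p_{\mathbf k}(x_{\mathbf i}))$ is orthogonal, the eigenvalues of (1.2) are the numbers $\sigma^2\lambda_{\mathbf i}$. By Posse's theorem [15] (see [4]), they are equal for every $M$ only if $\mu$ is the arcsine law of an interval.

For which other measures does the Gauss design still behave like white noise?

### 1.2. Two ways of comparing the models

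One may first ask that all eigenvalues of (1.2) be of order $1/n$. Theorem 4.1 shows that this is very rigid. If $\mu$ has any density at all, it forces $E$ to be an interval or, exceptionally, a pair of intervals of equal length.

Earlier work on such questions concerns exactly equal weights, or prescribes the support. Peherstorfer [13] studied Gauss rules with exactly equal weights along a subsequence. Mastroianni and Totik [11] characterized doubling measures on an interval by the spacing of the nodes and the comparability of *neighbouring* weights. Gilboa and Peled [5] treated equal weights with free nodes.

Our proof rests on an inequality, Lemma 4.1, that forces nodes into the gaps of $E$. Zeros in gaps were studied by Denisov and Simon [3] and, on finitely many intervals, by Peherstorfer [14]. Our inequality allows any compact set of positive capacity and needs only root asymptotics.

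One may instead ask only that the statistical rates be preserved. Theorem 3.1 expresses the optimal RNF through the Gauss weights, for every $A_\infty$ weight on $[-1,1]$, when $d\ge2$ and $m>d/4$. For these weights it contains the lower bound conjectured in [1, Remark 4.10]. Under these assumptions, with $\omega$ the arcsine law and $h=d\mu/d\omega$, we obtain the following picture.

| Property of the Gauss design | Holds exactly when |
|---|---|
| White noise for every $M$ (Posse) | $h=1$ |
| White noise up to constants | $h$ and $1/h$ are bounded |
| Condition 2 of [1] | $h$ is bounded |
| Optimal RNF of white noise order | $h\in L^2(\omega)$ |
| Minimax rate of white noise order | always |

The role of the $\ell^2$ norm of the variances in heteroscedastic testing is known [7]. Our formula involves an interpolation norm between $\ell^1$ and $\ell^2$, which is familiar from Rademacher sums [12] and distribution testing [2].

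Section 2 fixes the definitions, Section 3 treats the rates, and Section 4 treats the whiteness of the noise. The proofs are in Section 5.

## 2. Risk with random normalizing factor

We use the framework of [9, 1]. Let $\|\cdot\|$ be the norm of $L^2(\mu)$ or of $L^2(\mu^{\otimes d})$. Let $\Sigma_0\subset\Sigma$ be two classes, and let $\varphi_n$ be the minimax rate on $\Sigma$.

An RNF $\rho_n$ is specified by an observable event $\mathcal B_n$ and a number $b'_n\in(0,\varphi_n]$. It equals $b_n'$ on $\mathcal B_n$ and $\varphi_n$ elsewhere. Put
$$R_n(\tilde f,\rho_n)=\sup_{f\in\Sigma}\mathbb E_f\big[\rho_n^{-2}\|\tilde f-f\|^2\big].$$

**Definition 2.1.** We write $\rho_n\in\Omega(\alpha)$ if $\limsup_n\alpha_n^{-1}\sup_{f\in\Sigma_0}\mathbb P_f(\mathcal B_n^c)\le1$.

**Definition 2.2.** An RNF $\rho_n^*\in\Omega(\alpha)$ with improved value $b_n$ is *$\alpha$-optimal* if both of the following hold.

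1. Some estimator $f_n^*$, then called *$\alpha$-adaptive*, satisfies $\limsup_n R_n(f_n^*,\rho_n^*)<\infty$.
2. Every $\rho_n\in\Omega(\alpha)$ with $b_n'=o(b_n)$ satisfies $\inf_{\tilde f}R_n(\tilde f,\rho_n)\to\infty$.

## 3. Model, construction and main result

### 3.1. Model

In this section $E=[-1,1]$, $d\mu=w\,dx$, $d\ge2$ and $m>d/4$.

**Condition 1.** There are $c,s>0$ such that $\mu(F)\ge c\,(\omega(F)/\omega(I))^s\mu(I)$ for every interval $I\subset[-1,1]$ and every Borel set $F\subset I$.

This is Muckenhoupt's $A_\infty$ condition. It implies that $\mu$ is doubling, and it holds for all generalized Jacobi weights.

Let $J_K$ be Lagrange interpolation on the Gauss grid of order $K$. Exactness of the rule gives
$$\|J_Kf\|^2=\sum_{\mathbf i}\lambda_{\mathbf i,K}f(x_{\mathbf i,K})^2.$$
Following [1], let $\Sigma$ be the class of continuous $f$ such that
$$\sum_{\mathbf k}\langle f,p_{\mathbf k}\rangle^2\Big(1+\sum_jk_j^{2m}\Big)\le L,\qquad \|f-J_Kf\|\le L'K^{-m}\quad(K\ge1).\tag{3.1}$$
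Let $\Sigma_0$ consist of the members of $\Sigma$ of the form $f_1(x_1)+\dots+f_d(x_d)$.

**Remark 3.1.** The upper bounds use only the second constraint in (3.1). The results therefore also hold with the exponent $m$ printed in [1, (4.10)] in place of $2m$.

### 3.2. Construction

For a nonnegative vector $v$ and an integer $\ell\ge1$, put
$$\|v\|_{(\ell)}=\max\Big\{\sum_iu_iv_i:\ 0\le u_i\le1,\ \sum_iu_i^2\le\ell\Big\}.$$
We call such vectors $u$ *admissible*. Note that $\|v\|_2=\|v\|_{(1)}\le\|v\|_{(\ell)}\le\|v\|_1$.

Let $\lambda^{(N)}$ be the vector of the $N^d$ tensor Gauss weights of order $N$. Set $\ell=\lceil\ln(1/\alpha_n)\rceil$ and
$$N_n=\max\big\{N\le M:\ N^{2m+d}\|\lambda^{(N)}\|_{(\ell)}\le n\big\},\qquad b_n=N_n^{-m}.\tag{3.2}$$
Put also $\bar N_n=\lfloor n^{1/(2m+d)}\rfloor$ and $\varphi_n=\bar N_n^{-m}$. Since $N^{-d/2}\le\|\lambda^{(N)}\|_{(\ell)}\le1$, we have
$$\bar N_n\le N_n\le n^{2/(4m+d)}=o(M).\tag{3.3}$$

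Take $N=N_n$, with $n$ large, and fix an integer $r>m$. Use the variable $t=\arccos x$, and divide $[0,\pi]$ into equal cells $I_1,\dots,I_N$. Let $H_j$ be the half (rounded up) of the nodes in $I_j$ that have the largest weights. Given values $y$ at the nodes, define $Sy$ on $I_j$ as the ordinary least squares fit over $H_j$ by a polynomial in $t$ of degree less than $r$.

Write $\mathbf S=S^{\otimes d}$. The function $Z=\mathbf SY$ lies in a finite-dimensional space $V\subset L^2(\mu^{\otimes d})$ of piecewise polynomials. Let $\Gamma$ be its covariance operator, which is known.

Compress $\Gamma$ to the orthogonal complement in $V$ of the additive functions, and let $\tau_1\ge\tau_2\ge\cdots$ be the resulting eigenvalues. Let $Q$ be the projection onto the eigenvectors of index greater than $\ell$, with $Q=0$ if there are none. For a large constant $C_*\ge1$, define
$$T_n=\|QZ\|^2-\operatorname{tr}(Q\Gamma),\qquad \mathcal A_n=\{T_n\le C_*b_n^2\}.$$
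Let $\bar Z$ be $Z$ computed with $\bar N_n$ cells, and put
$$(\rho_n^*,f_n^*)=\begin{cases}(b_n,\ Z-QZ)&\text{on }\mathcal A_n,\\(\varphi_n,\ \bar Z)&\text{otherwise.}\end{cases}$$
Thus the $\ell$ noisiest non-additive directions are always estimated, and only the remaining ones are tested.

### 3.3. Results

Assume Condition 1, $d\ge2$, $m>d/4$ and $0<\alpha_n\le1/2$.

**Lemma 3.1.** *If $C_*$ is large enough, then $\rho_n^*\in\Omega(\alpha)$.*

**Theorem 3.1.** *In model (1.1), the minimax rate on $\Sigma$ is $\varphi_n\asymp n^{-m/(2m+d)}$. The RNF $\rho_n^*$ is $\alpha$-optimal, and $f_n^*$ is $\alpha$-adaptive.*

**Corollary 3.1.** *One always has $b_n\gtrsim\min(a_n,\varphi_n)$. The following are equivalent:*

1. *$b_n\asymp\min(a_n,\varphi_n)$ for every sequence $\alpha_n\le1/2$;*
2. *$b_n\asymp a_n$ for some constant sequence $\alpha_n$;*
3. *$\int_{-1}^1w(x)^2\sqrt{1-x^2}\,dx<\infty$.*

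Consider for example $w\propto(1-x^2)^\gamma$. By (5.1) below, $\lambda_{i,N}\asymp i^{2\gamma+1}N^{-2\gamma-2}$ for $i\le (N+1)/2$. At a constant level, (3.2) gives
$$b_n\asymp\begin{cases}n^{-2m/(4m+d)},&\gamma>-3/4,\\ \big(n^{-1}(\ln n)^{d/2}\big)^{2m/(4m+d)},&\gamma=-3/4,\\ n^{-m/(2m+d|2\gamma+1|)},&-1<\gamma<-3/4.\end{cases}$$
Condition 2 of [1] requires $\gamma\ge-1/2$, whereas the transition occurs at $-3/4$. As $\gamma\downarrow-1$, the gain in the exponent due to pretesting tends to zero, although the minimax rate does not change.

## 4. Connection with the white noise model

### 4.1. Notations

We return to a general $\mu$, and put
$$\kappa_M=\frac{\max_i\lambda_{i,M}}{\min_i\lambda_{i,M}}.$$
Call $\mu$ *balanced* if $\sup_M\kappa_M<\infty$. Equivalently, the covariance (1.2) lies between two fixed positive multiples of $n^{-1}\mathrm{Id}$.

Let $\pi_k$ be the monic orthogonal polynomials. When $E$ is compact with logarithmic capacity $\operatorname{cap}E>0$, let $\omega_E$ be its equilibrium measure, and put
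$$g(x)=\int\ln|x-t|\,d\omega_E(t)-\ln\operatorname{cap}E.$$
The function $g$ is upper semicontinuous, and $g\ge0$ everywhere by Frostman's theorem. The measure $\mu$ is called *regular* if $\|\pi_k\|^{1/k}\to\operatorname{cap}E$.

### 4.2. Results

**Theorem 4.1.** *Let $\mu$ be balanced. Then $E$ is compact. If moreover $\operatorname{cap}E>0$, in particular if $\mu$ has a density, then:*

1. *$C^{-1}\omega_E\le\mu\le C\omega_E$ for some $C$;*
2. *$E$ is an interval, or the union of two disjoint intervals of equal length.*

*Conversely, every probability measure comparable to the arcsine law of an interval is balanced. Every union of two disjoint compact intervals of equal positive length is the support of a balanced measure with a density.*

**Corollary 4.1.** *If $\kappa_M\to1$ and $\operatorname{cap}E>0$, then $\mu$ is the arcsine law of an interval.*

The exceptional case comes from the factor $|1-2\theta|$ in the next lemma. A *gap* is a bounded component of $\mathbb R\setminus E$.

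**Lemma 4.1.** *Let $\mu$ be regular, with compact support $E$ of positive capacity and diameter $\Delta$. Suppose that $[x,y]$, $x<y$, lies in a gap and contains no zero of $\pi_k$ for all large $k$. Put $\theta=\omega_E((y,\infty))$. Then*
$$|1-2\theta|\,\frac{y-x}{\Delta}\le g(x)+g(y).$$

**Remark 4.1.** The capacity assumption in Theorem 4.1 is needed. Start from $\mu_1=\delta_0$. Obtain $\mu_{M+1}$ by splitting a heaviest atom of $\mu_M$ into two equal atoms within distance $\eta_M$ of it. Then $\mu_M$ is its own $M$-point Gauss rule, and its masses differ by a factor of at most 2.

Near $\mu_M$, that rule depends continuously on the moments of order less than $2M$. If $\eta_M\to0$ fast enough, the limit measure therefore has infinite support and $\kappa_M\le3$ for all $M$. Its support is Lebesgue null, so it contains no interval.

### 4.3. Study of the two-interval design

Fix $\beta>0$, put $B=\sqrt{\beta^2+4}$, and choose $z\in(-B,-\beta)$. Up to an affine map, $E_\beta=\{\beta\le|x|\le B\}$ is an arbitrary pair of disjoint intervals of equal length. Define
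$$\begin{gathered}\pi_2=(x-\beta)(x-z),\qquad \pi_3=\tfrac12(x+\beta)(\pi_2+x^2-B^2),\\ \pi_{k+1}=(x+(-1)^k\beta)\pi_k-\pi_{k-1}\quad(k\ge3).\end{gathered}\tag{4.1}$$

**Proposition 4.1.** *These are the monic orthogonal polynomials of degree at least 2 of a balanced measure with support $E_\beta$.*

On two intervals, comparability with $\omega_E$ is not sufficient: the proof of Corollary 4.1 shows that $\omega_E$ itself is not balanced. We do not describe all the balanced densities on $E_\beta$.

## 5. Proofs

Implicit constants never depend on $n$, on $\alpha_n$, or on the orders $K,N,M$.

### 5.1. Preliminaries

In Sections 5.1–5.4 we work on $[0,\pi]$, where $\mu$ has density $W(t)=w(\cos t)|\sin t|$. We use two results of Mastroianni and Totik on doubling weights [10, 11].

First, order the nodes $t_{i,K}$ increasingly and put $t_{0,K}=0$, $t_{K+1,K}=\pi$. Then
$$t_{i+1,K}-t_{i,K}\asymp K^{-1},\qquad \lambda_{i,K}\asymp\mu\{t:|t-t_{i,K}|\le K^{-1}\}.\tag{5.1}$$
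In particular, $\lambda_{i,K}\lesssim1/K$ holds exactly when $W$ is essentially bounded.

Second, let $W_K(t)=K\int_{t-1/K}^{t+1/K}W$. For trigonometric polynomials $P$ of degree at most $K$, with integrals over a period,
$$\int|P'|^2W\lesssim K^2\int|P|^2W,\qquad\int|P|^2W_K\lesssim\int|P|^2W.\tag{5.2}$$

Write $\mu_j=\mu(I_j)$, and let $\mu^{(N)}=(\mu_{\mathbf j})$ be the vector of masses of the $N^d$ product cells. Condition 1 and (5.1) give
$$\mu_{j'}\lesssim(1+|j-j'|)^s\mu_j,\qquad\sum_{t_{i,K}\in I_j}\lambda_{i,K}\lesssim\mu_j\quad(K\ge N).\tag{5.3}$$

**Lemma 5.1.** *We have $\|\lambda^{(N)}\|_{(\ell)}\asymp\|\mu^{(N)}\|_{(\ell)}\asymp\|\lambda^{(N+1)}\|_{(\ell)}$. For $K\le N$,*
$$\|\lambda^{(K)}\|_{(\ell)}\lesssim(N/K)^{d/2}\|\mu^{(N)}\|_{(\ell)}.$$

*Proof.* For order $N$ or $N+1$, send each node to its cell and each cell to a nearest node. These maps have bounded multiplicity and preserve masses up to constants. This proves the first claim.

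For the second, let $D_{\mathbf i}$ be the set of cells meeting the cube of half-side $1/K$ around $t_{\mathbf i,K}$. Then $|D_{\mathbf i}|\lesssim(N/K)^d$ and $\lambda_{\mathbf i,K}\lesssim\sum_{\mathbf j\in D_{\mathbf i}}\mu_{\mathbf j}$. Each cell belongs to boundedly many $D_{\mathbf i}$. Hence, if $u$ is admissible and $c$ is a small constant, the vector
$$u'_{\mathbf j}=c(K/N)^{d/2}\sum_{\mathbf i:\,\mathbf j\in D_{\mathbf i}}u_{\mathbf i}$$
is admissible. It satisfies $\sum u'_{\mathbf j}\mu_{\mathbf j}\gtrsim(K/N)^{d/2}\sum u_{\mathbf i}\lambda_{\mathbf i,K}$. ∎

By this lemma, (3.3) and the maximality of $N=N_n$,
$$n^{-1}N^d\|\mu^{(N)}\|_{(\ell)}\asymp b_n^2.\tag{5.4}$$

**Lemma 5.2.** *Let $N=o(M)$. Then $\|f-\mathbf Sf\|\lesssim N^{-m}$ on $\Sigma$, and $\operatorname{tr}\Gamma\lesssim N^d/n$. For $N=N_n$ we also have*
$$\operatorname{tr}((\mathrm{Id}-Q)\Gamma)+\ell\tau_{\ell+1}+\Big(\ell\sum_{k>\ell}\tau_k^2\Big)^{1/2}\lesssim b_n^2,\tag{5.5}$$
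*where missing eigenvalues are taken to be zero.*

*Proof. Stability.* The cell $I_j$ contains $\asymp M/N$ nodes. At least half of them have weight at most $\lambda_*=\min_{H_j}\lambda_i$. Their $1/M$-neighbourhoods cover a fixed proportion of $I_j$. Condition 1 and (5.1) therefore give $\mu_j\lesssim(M/N)\lambda_*$.

The set $H_j$ contains $\lfloor|H_j|/r\rfloor$ disjoint $r$-tuples, each with points $\gtrsim1/N$ apart. Lagrange interpolation on each tuple, followed by averaging over the tuples, gives
$$\sup_{I_j}|Sy|^2\lesssim\frac NM\sum_{i\in H_j}(Sy)(t_i)^2\le\frac NM\sum_{i\in H_j}y_i^2.\tag{5.6}$$
Consequently $\|Sy\|^2\lesssim\sum_i\lambda_iy_i^2$. In particular $\|SP\|\lesssim\|P\|$ for cosine polynomials of degree less than $M$.

*Bias.* Let $P$ have degree less than $K\le N$. The operator $S$ reproduces the piecewise Taylor polynomial of $P$ of degree $r-1$. By (5.6) and (5.2),
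$$\|P-SP\|^2\lesssim\sum_j\mu_jN^{1-2r}\int_{I_j}|P^{(r)}|^2dt\lesssim N^{-2r}\int|P^{(r)}|^2W_N\lesssim(K/N)^{2r}\|P\|^2.$$
Thus $\mathrm{Id}-S$ has norm $\lesssim\min(1,K/N)^r$ on polynomials of degree less than $K\le M$. The same holds for $\mathrm{Id}-\mathbf S$ on their tensor products, because
$$\mathrm{Id}-\mathbf S=\sum_{j=1}^dS^{\otimes(j-1)}\otimes(\mathrm{Id}-S)\otimes\mathrm{Id}^{\otimes(d-j)}.\tag{5.7}$$

Put $K_l=\min(2^l,M)$. Write $J_Mf$ as the constant $J_1f$ plus the finitely many differences $J_{K_l}f-J_{K_{l-1}}f$, whose norms are $\lesssim K_l^{-m}$. Since $\mathbf Sf=\mathbf SJ_Mf$ and $r>m$,
$$\|f-\mathbf Sf\|\lesssim M^{-m}+\sum_lK_l^{-m}\min(1,K_l/N)^r\lesssim N^{-m}.$$

*Noise.* We have $\Gamma=\sigma^2\Gamma_1^{\otimes d}$, where $\Gamma_1$ is the covariance of $S\xi$. The restrictions of $S\xi$ to different cells are independent. The first inequality in (5.6) gives $\mathbb E\sup_{I_j}|S\xi|^2\lesssim N/M$. Therefore
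$$\operatorname{tr}\Gamma_1\lesssim N/M,\qquad\langle\Gamma_11,1\rangle\lesssim(N/M)\sum_j\mu_j^2.$$
This bounds $\operatorname{tr}\Gamma$. Since $d-1\ge d/2$, the trace of $\Gamma$ on the additive functions is at most
$$d\sigma^2\operatorname{tr}\Gamma_1\,\langle\Gamma_11,1\rangle^{d-1}\lesssim\frac{N^d}n\Big(\sum_j\mu_j^2\Big)^{d/2}=\frac{N^d}n\|\mu^{(N)}\|_2\lesssim b_n^2.$$

For each product cell, $\Gamma$ has a block of size $r^d$ and norm $\lesssim N^d\mu_{\mathbf j}/n$. Eigenvalue interlacing and (5.4) yield $\|\tau\|_{(\ell)}\lesssim b_n^2$. Hence
$$\ell\tau_{\ell+1}\le\sum_{k\le\ell}\tau_k\lesssim b_n^2,$$
and the first two terms of (5.5) are bounded.

Finally, let $q^2=\sum_{k>\ell}\tau_k^2$. If $q\le\sqrt\ell\,\tau_{\ell+1}$, then $\sqrt\ell\,q\le\ell\tau_{\ell+1}$. Otherwise $u_k=\sqrt\ell\,\tau_k\mathbf 1_{k>\ell}/q$ is admissible, so $\sqrt\ell\,q\le\|\tau\|_{(\ell)}$. ∎

### 5.2. Proof of Lemma 3.1

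Let $f$ be additive. Since $S1=1$, the function $\mathbf Sf$ is additive, so $Q\mathbf Sf=0$. Then $T_n=\sum_{k>\ell}\tau_k(\zeta_k^2-1)$ with independent standard Gaussian $\zeta_k$. By the Laurent–Massart inequality [8, Lemma 1],
$$\mathbb P_f\Big(T_n>2\Big(\ell\sum_{k>\ell}\tau_k^2\Big)^{1/2}+2\ell\tau_{\ell+1}\Big)\le e^{-\ell}\le\alpha_n.$$
Now apply (5.5). ∎

### 5.3. Proof of Theorem 3.1

#### 5.3.1. Upper bound

Lemma 5.2 gives $\mathbb E_f\|\bar Z-f\|^2\lesssim\varphi_n^2$. With $D=\|Q\mathbf Sf\|^2$, it also gives
$$\mathbb E_f\big[\|Z-QZ-f\|^2\mathbf 1_{\mathcal A_n}\big]\lesssim b_n^2+D\,\mathbb P_f(\mathcal A_n).$$
The statistic $T_n$ has mean $D$ and variance at most
$$4\tau_{\ell+1}D+2\sum_{k>\ell}\tau_k^2\lesssim b_n^2D+b_n^4.$$
If $D\ge2C_*b_n^2$, Chebyshev's inequality yields $D\,\mathbb P_f(\mathcal A_n)\lesssim b_n^2$. For smaller $D$ this bound is trivial. Hence $R_n(f_n^*,\rho_n^*)\lesssim1$.

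#### 5.3.2. Lower bound

We use random signs as in [9, 1], with amplitudes depending on the cell.

Let $\psi$ be smooth and supported in $(0,1)$, with $0\le\psi\le1$ and $\psi=1$ on $[1/3,2/3]$. Put $\psi_j(t)=\psi(Nt/\pi-j+1)$, so that $\|\psi_j\|^2\asymp\mu_j$. Let $u$ attain $\|\mu^{(N)}\|_{(\ell)}$. For a small constant $\delta>0$ and signs $\epsilon_{\mathbf j}$, define
$$f_\epsilon=\sum_{\mathbf j}\epsilon_{\mathbf j}h_{\mathbf j}\psi_{\mathbf j},\qquad h_{\mathbf j}^2=\delta u_{\mathbf j}N^d/n.$$
The number $\mathcal E=\|f_\epsilon\|^2$ does not depend on the signs, and $\mathcal E\asymp\delta b_n^2$ by (5.4).

*Step 1: $f_\epsilon\in\Sigma$.* Let $K\le N$. Each cell contains boundedly many nodes of order $K$. Thus $u$, read at these nodes, is admissible up to a constant factor. By Lemma 5.1, (5.4) and $2m>d/2$,
$$\|J_Kf_\epsilon\|^2\lesssim\delta\frac{N^d}n\|\lambda^{(K)}\|_{(\ell)}\lesssim\delta(N/K)^{d/2}N^{-2m}\le\delta K^{-2m}.$$
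Hence $\|f_\epsilon-J_Kf_\epsilon\|^2\lesssim\delta K^{-2m}$.

Now let $K\ge N$. Take an even smooth $\chi$ supported in $(-1,1)$ and equal to 1 on $[-1/2,1/2]$. Let $V_K$ multiply the $k$th cosine coefficient by $\chi(k/K)$. Then $\psi_j-V_K\psi_j$ is the even periodization of $e(Nt/\pi-j+1)$, where
$$\hat e(y)=\hat\psi(y)\big(1-\chi(Ny/(\pi K))\big).$$
Since $\hat\psi$ is a Schwartz function, each Schwartz seminorm of $e$ is $O((N/K)^r)$. Consequently
$$\sup_{I_{j'}}|\psi_j-V_K\psi_j|\lesssim(N/K)^r(1+|j-j'|)^{-s-2}.$$
For $F$ in the span of the $\psi_j$, the Cauchy–Schwarz inequality and the first part of (5.3) give
$$\sum_j\mu_j\sup_{I_j}|F-V_KF|^2\lesssim(N/K)^{2r}\|F\|^2.$$
By the second part of (5.3), the left side controls $\|J_K(F-V_KF)\|^2$ as well as $\|F-V_KF\|^2$. As $J_KV_K=V_K$, we get $\|F-J_KF\|\lesssim(N/K)^r\|F\|$. Tensorizing as in (5.7),
$$\|f_\epsilon-J_Kf_\epsilon\|^2\lesssim\delta(N/K)^{2r}N^{-2m}\le\delta K^{-2m}.$$

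Finally, the first sum in (3.1) is at most a constant times
$$N^{2m}\mathcal E+\sum_{l\ge0}(2^lN)^{2m}\|f_\epsilon-J_{2^lN}f_\epsilon\|^2\lesssim\delta.$$
So $f_\epsilon\in\Sigma$ if $\delta$ is small.

*Step 2: the improvement is claimed with probability at least $1/10$.* Draw independent uniform signs, and let $\bar{\mathbb P}$ be the resulting law. The cells have independent sufficient statistics $X_{\mathbf j}\sim\mathcal N(\epsilon_{\mathbf j}s_{\mathbf j},1)$, where
$$s_{\mathbf j}^2=\sigma^{-2}h_{\mathbf j}^2\sum_{\mathbf i}\psi_{\mathbf j}(t_{\mathbf i,M})^2\lesssim\delta u_{\mathbf j}.$$
For small $\delta$,
$$\mathbb E_0\big(d\bar{\mathbb P}/d\mathbb P_0\big)^2=\prod_{\mathbf j}\cosh(s_{\mathbf j}^2)\le\exp\Big(\tfrac12\sum s_{\mathbf j}^4\Big)\le e^{\ell/4}.$$
Let $\rho_n\in\Omega(\alpha)$. Since $0\in\Sigma_0$, the Cauchy–Schwarz inequality gives, for large $n$,
$$\bar{\mathbb P}(\mathcal B_n^c)^2\le(1+o(1))\alpha_ne^{\ell/4}\le(1+o(1))e^{1/4}2^{-3/4}<0.81.$$
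Thus $\bar{\mathbb P}(\mathcal B_n)\ge1/10$.

*Step 3: the signs remain unknown.* The posterior mean of $\epsilon_{\mathbf j}$ is $\tanh(s_{\mathbf j}X_{\mathbf j})$. Every estimator therefore has posterior risk at least
$$\mathcal E-\sum_{\mathbf j}h_{\mathbf j}^2\|\psi_{\mathbf j}\|^2\tanh^2(s_{\mathbf j}X_{\mathbf j}).$$
For small $\delta$ we have $\bar{\mathbb E}\tanh^2(s_{\mathbf j}X_{\mathbf j})\le s_{\mathbf j}^2(1+s_{\mathbf j}^2)\le1/20$. Integrating over $\mathcal B_n$ gives
$$R_n(\tilde f,\rho_n)\ge\frac{\mathcal E}{20\,b_n'^2}\gtrsim(b_n/b_n')^2.$$

For the minimax lower bound, apply Steps 1 and 3 with $\ell=n$, so that $N_n=\bar N_n$, and integrate over the whole sample space. The risk of any estimator is then $\gtrsim\varphi_n^2$. ∎

### 5.4. Proof of Corollary 3.1

Constant vectors $u$ and the Cauchy–Schwarz inequality give
$$\min(1,\sqrt\ell\,N^{-d/2})\le\|\mu^{(N)}\|_{(\ell)}\le\min\Big(1,\sqrt\ell\,\big(\textstyle\sum_j\mu_j^2\big)^{d/2}\Big).$$
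With (5.4), the left inequality gives $b_n\gtrsim\min(a_n,\varphi_n)$.

Statement 3 says that $W\in L^2(0,\pi)$. It implies $\sum_j\mu_j^2\lesssim1/N$, hence statement 1, hence statement 2.

Conversely, statement 2 and (5.4) show that $N\sum_j\mu_j^2$ is bounded along $N=N_n\to\infty$. The corresponding cell averages of $W$ are thus bounded in $L^2$. They converge to $W$ almost everywhere, and Fatou's lemma gives statement 3. ∎

### 5.5. Proof of Lemma 4.1

We return to the variable $x$. Put
$$\Phi_M(x,y)=\sum_{k<M}p_k(x)p_k(y),\qquad\nu_M=M^{-1}\sum_i\delta_{x_{i,M}}.$$
We use the following theorem of Stahl and Totik ([17]; see [16, Theorem 1.7]): if $\mu$ is regular on $\mathbb R$ and $\operatorname{cap}E>0$, then $\nu_M\to\omega_E$ weakly. It implies $\limsup k^{-1}\ln|p_k(t)|\le g(t)$ for every $t$, and so
$$\limsup M^{-1}\ln|\Phi_M(x,y)|\le g(x)+g(y).\tag{5.8}$$

We now derive exponential growth from the Christoffel–Darboux formula, an idea used outside the convex hull of $E$ in [16, Proposition 2.2].

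For $k\ge k_0$, the ratio $r_k=\pi_{k+1}/\pi_k$ has neither zeros nor poles on $[x,y]$. It is increasing there, and has a constant sign $\epsilon_k$. Also $p_k(x)p_k(y)>0$. The Christoffel–Darboux formula reads
$$\Phi_{k+1}(x,y)=p_k(x)p_k(y)\frac{r_k(y)-r_k(x)}{y-x}.\tag{5.9}$$
Thus $\Phi_k(x,y)$ is positive and increasing in $k$ for $k>k_0$.

The three-term recurrence gives $t-c_k=r_k(t)+e_k/r_{k-1}(t)$, with $e_k>0$ and $c_k$ in the convex hull of $E$. Suppose that $\epsilon_{k-1}=\epsilon_k$. Then $|r_k(t)|\le|t-c_k|\le\Delta$ on $[x,y]$. Since $r_k$ has constant sign, $r_k(y)-r_k(x)\le\Delta$. By (5.9),
$$\Phi_k(x,y)=\Phi_{k+1}(x,y)-p_k(x)p_k(y)\le e^{-(y-x)/\Delta}\,\Phi_{k+1}(x,y).$$
If $D_M$ counts the indices $k_0<k<M$ with $\epsilon_{k-1}=\epsilon_k$, it follows that
$$\Phi_M(x,y)\gtrsim e^{D_M(y-x)/\Delta}.\tag{5.10}$$

Let $z_k$ be the number of zeros of $\pi_k$ to the right of $y$. By interlacing, $z_{k+1}-z_k\in\{0,1\}$. Since $\pi_k(y)$ has sign $(-1)^{z_k}$, we get $\epsilon_k=1-2(z_{k+1}-z_k)$. Therefore
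$$D_M\ge\Big|\sum_{k_0<k<M}\frac{\epsilon_{k-1}+\epsilon_k}2\Big|=|M-2z_M|+O(1)=M\big(|1-2\theta|+o(1)\big).$$
Comparing (5.8) with (5.10) proves the lemma. ∎

### 5.6. Proof of Theorem 4.1: necessity

With $\kappa=\sup_M\kappa_M$, we have $1/(\kappa M)\le\lambda_{i,M}\le\kappa/M$. Write $\|\cdot\|_q$ for the norm of $L^q(\mu)$ and $\|\cdot\|_E$ for the supremum on $E$.

*Step 1: a Nikolskii inequality.* Let $\deg P\le D$, with $D\ge1$, and let $k\ge1$. The Gauss rule of order $3kD$ is exact for $P^2$, $P^{2k}$ and $P^{4k}$. Hence
$$\|P\|_{4k}\le\max_i|P(x_{i,3kD})|\le\min\big\{(3\kappa kD)^{1/(2k)}\|P\|_{2k},\ (3\kappa kD)^{1/2}\|P\|_2\big\}.$$
Iterating the first bound along $k,2k,4k,\dots$ gives $\|P\|_E\le(6\kappa kD)^{1/k}\|P\|_{2k}$. For $k=\lceil\ln(eD)\rceil$ the prefactor is bounded. The second bound then yields
$$\|P\|_E^2\lesssim D\ln(eD)\,\|P\|_2^2.\tag{5.11}$$
Taking $P(x)=x$ shows that $E$ is compact. From now on assume $\operatorname{cap}E>0$.

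*Step 2: comparison with $\omega_E$.* Let $m_M$ be the least value of $\|P\|_E$ over monic $P$ of degree $M$. By Szegő's theorem, $m_M^{1/M}\to\operatorname{cap}E$ [16, Theorem 1.1]. Since $\|\pi_M\|_2\le m_M\le\|\pi_M\|_E$, (5.11) shows that $\mu$ is regular. Thus $\nu_M\to\omega_E$.

The Gauss measures $\sum_i\lambda_{i,M}\delta_{x_{i,M}}$ converge weakly to $\mu$, and they lie between $\kappa_M^{-1}\nu_M$ and $\kappa_M\nu_M$. Hence
$$\kappa^{-1}\omega_E\le\mu\le\kappa\omega_E.$$
As $g\ge0$, the function $t\mapsto\ln|t-u|$ is $\mu$-integrable for every $u$.

*Step 3: the nodes avoid compact subsets of the gaps.* Recall [18] that
$$\lambda_{i,M}=\frac1{\Phi_M(x_{i,M},x_{i,M})}=\min\big\{\|P\|_2^2:\ \deg P<M,\ P(x_{i,M})=1\big\}.\tag{5.12}$$
Suppose that a node $x$ is at distance at least $\eta>0$ from $E$. The polynomial
$$P(t)=\big(1-(t-x)^2/\Delta^2\big)^{\lfloor(M-1)/2\rfloor}$$
shows that its weight is exponentially small in $M$. For large $M$ this contradicts $\lambda_{i,M}\ge1/(\kappa M)$.

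*Step 4: $g$ vanishes at every point of $E$.* Fix $u\in E$. Let $\nu_M'$ be $\nu_M$ with the two nodes nearest to $u$ removed.

By the Chebyshev–Markov–Stieltjes inequalities [18, §3.41], the $\mu$-mass between two nodes is at least the total weight of the nodes strictly between them. Hence $\nu'_M(I)\le\kappa\mu(I)$ for every interval $I$ centred at $u$. It follows that
$$\sup_M\int\ln^+\frac\eta{|t-u|}\,d\nu_M'(t)\le\kappa\int\ln^+\frac\eta{|t-u|}\,d\mu(t)\longrightarrow0\qquad(\eta\to0).$$
Together with $\nu'_M\to\omega_E$, this gives
$$\int\ln|t-u|\,d\nu_M'(t)\longrightarrow g(u)+\ln\operatorname{cap}E.\tag{5.13}$$

Suppose that $g(u)=5\varepsilon>0$. For each of the two removed nodes $y$ with $|y-u|\le e^{-\varepsilon M}$, divide $p_M(t)$ by $t-y$. Call the resulting polynomial $q_M$. By (5.13) and regularity,
$$\|q_M\|_E\ge|q_M(u)|\ge e^{(3\varepsilon-o(1))M}.$$
Outside $U_M=\{t:|t-u|<2e^{-\varepsilon M}\}$ we have $|q_M|\le e^{2\varepsilon M}|p_M|$. So (5.11) gives
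$$\|q_M\|_E^2\lesssim M\ln M\,\big(e^{4\varepsilon M}+\mu(U_M)\|q_M\|_E^2\big).$$
The first term on the right is negligible. Hence $\mu(U_M)\gtrsim1/(M\ln M)$ for all large $M$, and $\sum_M\mu(U_M)=\infty$. However,
$$\sum_{M\ge1}\mu(U_M)\le\varepsilon^{-1}\int\ln^+\frac2{|t-u|}\,d\mu(t)<\infty.$$
This contradiction proves that $g(u)=0$.

*Step 5: the shape of $E$.* Let $(u,v)$ be a gap. By Step 3, Lemma 4.1 applies to every $[x,y]\subset(u,v)$. Let $x\downarrow u$ and $y\uparrow v$. By Step 4 and upper semicontinuity, $g(x)+g(y)\to0$. Hence
$$\omega_E([v,\infty))=1/2.$$
The part of $E$ between two distinct gaps would have positive $\mu$-mass, hence positive $\omega_E$-mass. So there is at most one gap.

If there is one, then $E=I\cup I'$, where both intervals have equilibrium mass $1/2$. Suppose that $|I'|>|I|$, and choose an interval $I''\subset I'$ of length $|I|$. By symmetry, $\omega_{I\cup I''}(I)=1/2$. But $\omega_{I\cup I''}$ is the balayage of $\omega_E$ onto $I\cup I''$, and this balayage moves a positive mass from $I'\setminus I''$ onto $I$. Thus $\omega_E(I)<1/2$, a contradiction. ∎

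### 5.7. Proof of Proposition 4.1 and of the converse in Theorem 4.1

Let $\mathsf T_j,\mathsf U_j$ be the Chebyshev polynomials. If $|y|\le1$ and $q_{j+1}+q_{j-1}=2yq_j$, then
$$q_j=q_0\mathsf T_j(y)+(q_1-yq_0)\mathsf U_{j-1}(y),\qquad q_0+q_{2j}=2\mathsf T_j(y)q_j.\tag{5.14}$$
The second identity gives $q_0^2\le8q_j^2+2q_{2j}^2$, whence
$$\sum_{j<J}q_j^2\gtrsim Jq_0^2.\tag{5.15}$$

*One interval.* For the arcsine law, (5.15) shows that $\Phi_M(x,x)=1+2\sum_{0<k<M}\mathsf T_k(x)^2\asymp M$ on $[-1,1]$. The extremal formula in (5.12) for $1/\Phi_M(x,x)$ holds at every $x$, so this estimate passes to every comparable measure. All nodes lie in $[-1,1]$, so such a measure is balanced.

*Two intervals: existence.* By (4.1),
$$r_2=\frac{\pi_3}{\pi_2}=\frac{x+\beta}2\Big(1+\frac{x^2-B^2}{(x-\beta)(x-z)}\Big).$$
The residues at $z$ and at $\beta$ are both negative. Hence $\pi_3=(x-c_2)\pi_2-e_2\pi_1$, where $e_2>0$ and $\pi_1=x-c_0$ with $z<c_0<\beta$. In turn $\pi_2=(x-c_1)\pi_1-e_1$, with $e_1=-\pi_2(c_0)>0$.

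Favard's theorem now provides the measure $\mu$. Moreover $p_k=\pi_k/\sqrt{e_1e_2}$ for all $k\ge2$.

*Location of the nodes.* For $k\ge3$ we have $r_k=x+(-1)^k\beta-1/r_{k-1}$.

- If $|x|<\beta$, then $r_2>0$, and induction gives $(-1)^kr_k>0$.
- If $|x|>B$, then $r_2/(x+\beta)>1/2$. Since $x^2-\beta^2>4$, induction gives $r_k/(x+(-1)^k\beta)>1/2$.

Thus all nodes of order at least 2 lie in $E_\beta$, and so $E\subset E_\beta$. The Jacobi matrix is a finite-rank perturbation of a 2-periodic one with essential spectrum $E_\beta$. By Weyl's theorem, $E=E_\beta$.

*Size of the weights.* Put $y=(x^2-\beta^2-2)/2$, so that $|y|\le1$ on $E_\beta$. Both $(\pi_{2+2j})_j$ and $(\pi_{3+2j})_j$ satisfy $q_{j+1}+q_{j-1}=2yq_j$. Direct substitution gives
$$\pi_4-y\pi_2=2(y^2-1),\qquad\pi_5-y\pi_3=(2x+\beta-z)(y^2-1).$$
Since $|(1-y^2)\mathsf U_{j-1}(y)|\le1$, (5.14) shows that the $\pi_k$ are uniformly bounded on $E_\beta$. Hence $\Phi_M(x,x)\lesssim M$ there.

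The polynomials $\pi_2$ and $\pi_3$ have no common zero, so (5.15) gives $\Phi_M(x,x)\gtrsim M$ on $E_\beta$. By (5.12), $\mu$ is balanced. By Section 5.6 it is comparable to $\omega_{E_\beta}$, and so it has a density. ∎

### 5.8. Proof of Corollary 4.1

If $\kappa_M\to1$, Step 2 of Section 5.6 gives $\mu=\omega_E$. Suppose that $E$ consists of two intervals of equal length. Then $\omega_E$ is symmetric about the midpoint of the gap, so this point is a node for every odd $M$. This contradicts Step 3 of the same section. Hence $E$ is an interval, and $\mu$ is its arcsine law. ∎
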